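# Sign and Size of Total Causal Effects from a Single Stationary Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the stationary covariance of two variables in a linear stochastic differential equation reveals about the long-run effect of one on the other. The causal graph is known and may contain cycles and any number of hidden nodes. The drift and the diagonal diffusion matrix are unknown. We prove that every graph has a threshold $\rho^*$ such that the correlation $\rho$ determines the sign of the effect exactly when $|\rho|\ge\rho^*$. A complete graphical criterion decides whether $\rho^*$ is zero, one, or strictly in between. If $\rho^*>0$, there are parameters for which every regression, whatever covariates it adjusts for, has the wrong sign. This can happen without any confounding. If $\rho^*=0$, the size of the effect is bounded too, and the reverse regression slope is the sharp upper bound. When there is also no feedback along the causal path, the compatible effects are exactly those between the forward and reverse slopes, as in the classical errors-in-variables problem.

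## 1 Introduction

Many dynamical systems can be measured only once per unit, so that the data are draws from an equilibrium distribution. The most familiar use of such data is to regress an outcome on a suspected cause and read the slope as the effect of a sustained intervention. In an acyclic linear structural causal model (SCM), this reading is correct whenever the two variables are unconfounded.

Stationary stochastic differential equations (SDEs) model how such snapshots arise. For linear SDEs with unknown diffusion, van Seeventer and Salehkaleybar (2026) observed that a change of clock rescales all drift coefficients without changing the data. They therefore studied the sign of a single edge, which may be identifiable, partially identifiable or non-identifiable.

The long-run effect of a sustained intervention is unchanged by a change of clock. Scale invariance is thus no obstacle to learning either its sign or its size. This suggests a question: *in which graphs does a correlation have the sign of the total causal effect, and how large can that effect then be?* We answer it for all directed graphs with self-loops.

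- **A complete sign criterion.** When only the cause and the outcome are observed, we determine the identifiability category of every graph (Theorem 4.3). Absence of confounding is not enough. The answer also depends on the mediators and on the wiring *upstream* of the cause.
- **Adjustment does not help.** Either the plain correlation always has the correct sign, or there is an open set of parameters on which all adjusted regressions have the wrong sign at once (Theorem 4.4).
- **Sharp bounds on the size.** In every graph with an identifiable sign, the effect is bounded by the reverse regression slope, and this bound cannot be improved. We also characterise when the forward slope is a lower bound (Theorem 4.5).

## 2 Preliminaries and Problem Setup

### 2.1 Background and Notation

#### 2.1.1 Stochastic Differential Equations

We consider the stationary Ornstein–Uhlenbeck process
$$dX(t)=AX(t)\,dt+D^{1/2}dW(t),$$
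with coordinates indexed by a finite set $V$. The matrix $D$ is diagonal and positive definite. The drift $A$ is Hurwitz, meaning that its eigenvalues have negative real parts. A real polynomial is called Hurwitz if the same holds for its zeros. The covariance $\Sigma=(\sigma_{ij})$ solves
$$A\Sigma+\Sigma A^T=-D. \tag{1}$$
Conversely, by Lyapunov's theorem, if (1) holds with $\Sigma$ and $D$ positive definite, then $A$ is Hurwitz.

For two fixed nodes $x\ne y$, we write
$$\rho=\frac{\sigma_{xy}}{\sqrt{\sigma_{xx}\sigma_{yy}}},\qquad \beta=\frac{\sigma_{xy}}{\sigma_{xx}}.$$
We call $\beta$ the *forward slope* and $\beta/\rho^2=\sigma_{yy}/\sigma_{xy}$ the *reverse slope*. For $Z\subseteq V\setminus\{x,y\}$, the conditional covariance given $X_Z$ is denoted by $\sigma_{xy\cdot Z}$. It has the sign of the coefficient of $X_x$ in the regression of $X_y$ on $(X_x,X_Z)$.

#### 2.1.2 Graphs

In a directed graph $G=(V,E)$, the edge $j\to i$ carries the weight $A_{ij}$. Every node has a self-loop. Self-loops are ignored when we speak of parents, paths, cycles or edge counts, and all paths and cycles are directed.

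We assume that $G$ has a path from $x$ to $y$, and we let $r$ be the length of a shortest one. Three node sets will be used:

- $U$ consists of $x$ and its ancestors.
- $N$ consists of $y$ and its ancestors in the graph with $x$ deleted.
- $M$ consists of the descendants of $x$ in $N$, that is, the mediators together with $y$.

Note that $|M|\ge r$. Induced subgraphs are written $G[U]$ and $G[M]$.

#### 2.1.3 Interventions

Holding $X_x$ at a constant value replaces the equation of $x$ and leaves the others intact (Sokol and Hansen, 2014). All parents of nodes in $N$ lie in $N\cup\{x\}$. Hence the subsystem that drives $y$ settles to a new equilibrium precisely when $A_{NN}$ is Hurwitz. Its transfer function and the *total effect* are
$$H(s)=e_y^T(sI-A_{NN})^{-1}A_{Nx},\qquad \tau=H(0).$$
Raising the held value by one raises the equilibrium mean of $X_y$ by $\tau$.

### 2.2 Definitions

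We call $(A,D)$ *admissible* if $\operatorname{supp}(A)=E$, both $A$ and $A_{NN}$ are Hurwitz, and $D$ is diagonal and positive definite. The next definition carries the three categories of van Seeventer and Salehkaleybar (2026) over to $\tau$.

**Definition 2.1 (Effect-Sign Identifiability).** Let $\mathcal R^+$ and $\mathcal R^-$ be the sets of non-zero correlations $\rho$ produced by admissible parameters with $\tau>0$ and $\tau<0$, respectively. The sign of $\tau$ is

- *identifiable* if the two sets are disjoint,
- *partially identifiable* if they intersect but differ,
- *non-identifiable* if they are equal.

*Remark 2.2.* Rescaling coordinates by positive factors preserves admissibility, $\rho$, $\operatorname{sign}\tau$ and $\tau/\beta$. So nothing is lost by summarising the covariance of $(X_x,X_y)$ through $\rho$. Replacing $X_y$ by $-X_y$ shows that $\mathcal R^-=-\mathcal R^+$. The condition $\rho\neq0$ is our only faithfulness assumption.

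**Definition 2.3 (Graphical Conditions).** The pair $(x,y)$ is *unconfounded* if $U\cap N=\emptyset$, and *serial* if $|M|=r$. We call $G[U]$ a *tree* if it has $|U|-1$ edges. Its *depth* is then the length of its longest path. The pair is *transparent* if all of the following hold:

1. it is unconfounded;
2. it is serial;
3. $r=1$ or $G[U]$ is a tree.

*Remark 2.4.* Condition 1 excludes common causes, as well as feedback from $M$ into $x$. Condition 2 says that a shortest path visits every mediator, and it allows arbitrary backward edges within $M$. In a tree, each proper ancestor of $x$ has exactly one child in $U$, and $x$ has none. All three conditions can be checked in linear time.

### 2.3 Total-Effect Identification Problem

Given $G$, $x$ and $y$, determine $\mathcal R^\pm$ and the resulting category. If the sign is identifiable, bound $\tau$ in terms of the covariance of $(X_x,X_y)$. If it is not, decide whether adjusting for other variables restores the sign.

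## 3 Related Work

Equation (1) defines the graphical continuous Lyapunov models of Varando and Hansen (2020). With $D$ known, Dettling et al. (2023) study recovery of the drift, Améndola et al. (2025) study equivalence of graphs, and Garcez Vicente and Salehkaleybar (2026) treat reciprocal edges and instruments. With unknown noise, Recke and Hansen (2026) use non-Gaussianity and Salehkaleybar (2026) uses interventional data. The targets in these works are drift entries or graphs.

The closest work is van Seeventer and Salehkaleybar (2026). It gives a sufficient graphical criterion for edge signs under full observation, and it analyses four graphs with one hidden node. We consider total effects instead. Fixing the observed set to be $\{x,y\}$ lets us obtain a necessary and sufficient criterion for arbitrary hidden structure.

For SCMs, valid adjustment sets are completely characterised (Perković et al., 2018), and signs of associations can be deduced from known edge signs (VanderWeele and Robins, 2010). For stationary diffusions, Boege et al. (2025) show that all graph-implied conditional independences follow from marginal ones. Conditioning on a confounder therefore need not remove its association. Theorem 4.4 identifies all graphs in which adjustment fails to give the sign, including unconfounded ones.

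Bracketing a slope by forward and reverse regressions goes back to Gini (1921) and Frisch (1934). Snapshot inequalities with unspecified upstream dynamics are studied by Hilfinger et al. (2016) and Joly-Smith et al. (2021). For $r=1$, the inequalities in Theorem 4.5 are essentially their covariance balance for a first-order readout, and we do not claim that case as new.

Several tools come from systems theory. These are the link between path lengths and transfer-function zeros (Dion et al., 2003), the Routh recursion (Åström, 1970), and the elimination of fast variables (Kokotović et al., 1986). Our two obstructions to seriality have the shape of the two adaptation motifs of Ma et al. (2009).

## 4 Total-Effect Identifiability Results

Section 4.1 treats arbitrary graphs. Section 4.2 applies the results to specific structures.

### 4.1 Sign and Size in General Graphs

We start with two lemmas. Let $\nu$ be the spectral measure of the process $X_x$, normalised to have mass one. Transfer functions inside integrals are evaluated at $i\omega$.

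**Lemma 4.1 (Filter Form).** *Let $(A,D)$ be admissible.*

*(i) If the pair is unconfounded, then*
$$\beta=\int\operatorname{Re}H\,d\nu,\qquad \frac{\sigma_{yy}}{\sigma_{xx}}=\int|H|^2d\nu+\gamma,\qquad\gamma>0 .$$
*As a function of $D_{yy}$ alone, $\gamma$ is affine and strictly increasing, while $H$, $\nu$ and $\sigma_{xx}$ are constant.*

*(ii) If the pair is serial, then $\tau\ne0$ and $H=\tau/p$ for a Hurwitz polynomial $p$ of degree $r$ with $p(0)=1$.*

*Proof.* (i) We have
$$X_N(t)=\int_0^\infty e^{A_{NN}t'}A_{Nx}X_x(t-t')\,dt'+\zeta(t),$$
where $\zeta$ is the stationary process with drift $A_{NN}$ driven by $W_N$. The process $X_x$ depends only on $W_U$, so it is independent of $\zeta$. This gives both formulas, with
$$\gamma\,\sigma_{xx}=\sum_{j\in N}D_{jj}\int_0^\infty\big((e^{A_{NN}t})_{yj}\big)^2dt .$$

(ii) No edge leads from $\{x\}\cup M$ to $N\setminus M$. Hence $A_{MM}$ is Hurwitz, and $N$ may be replaced by $M$ in the definition of $H$. A shortest path $x=m_0\to\dots\to m_r=y$ exhausts $M$, and there is no edge $m_i\to m_j$ with $j>i+1$. Cramer's rule gives
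$$H(s)=\frac{\prod_{i=1}^r A_{m_im_{i-1}}}{\det(sI-A_{MM})}.\qquad\square$$

For integers $l,k\ge0$, put
$$\varphi_l(z)=e^{-z}\sum_{j=0}^l\binom lj\frac{\Gamma(l-j+\frac12)}{\Gamma(l+\frac12)}z^j,\qquad \kappa_k=\max_{l\le k}\ \max_{z\ge0}\varphi_l(z).$$
For instance, $\kappa_0=1$ and $\kappa_1=2/\sqrt e\approx1.21$.

**Lemma 4.2 (Tree Inputs).** *Let $p$ be a non-constant Hurwitz polynomial with $p(0)=1$, and let $h=1/p$. Let $\nu$ be a mixture of probability measures with densities proportional to $\prod_{j=0}^l(\omega^2+\lambda_j^2)^{-1}$, where $l\le k$ and $\lambda_j>0$. Then*
$$0<\int\operatorname{Re}h\,d\nu\le\int|h|^2d\nu,\qquad\text{and}\qquad\int\operatorname{Re}h\,d\nu\le\kappa_k .$$

*Proof sketch.* The inequalities fail pointwise in $\omega$, since $h$ can resonate and reverse phase. We reduce them to the complete monotonicity of two functions of $u=s^2$. For the first, we factor $p$. For the second, we take two steps of the Routh recursion at a time and show that each double step divides by a Bernstein function. See Appendix A.1.

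Now let the pair be transparent, and set $h=H/\tau$. Then
$$0<I_1\le I_2,\qquad\text{where}\quad I_1=\int\operatorname{Re}h\,d\nu=\frac\beta\tau,\quad I_2=\int|h|^2d\nu. \tag{2}$$
Indeed, if $r=1$, then $h=1/(1+cs)$ with $c>0$, so $\operatorname{Re}h=|h|^2$ on the imaginary axis. If $G[U]$ is a tree, then $A_{UU}$ is triangular with diagonal entries $-\lambda_j<0$. The noise of each node of $U$ reaches $x$ along a single path, with transfer function proportional to $\prod_j(s+\lambda_j)^{-1}$ over the nodes of that path. Hence Lemma 4.2 applies, with $k$ equal to the depth.

**Theorem 4.3 (Complete Graphical Criterion).** *There is a number $\rho^*\in[0,1]$, depending only on $(G,x,y)$, such that*
$$\mathcal R^+=(-\rho^*,1)\setminus\{0\}.$$
*Thus a non-zero correlation determines the sign of $\tau$ if and only if $|\rho|\ge\rho^*$, and then $\operatorname{sign}\tau=\operatorname{sign}\rho$. Moreover:*

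*(a) If the pair is transparent, then $\rho^*=0$ and the sign is identifiable.*

*(b) If the pair is unconfounded and serial, $r\ge2$, and $G[U]$ is acyclic but not a tree, then the sign is partially identifiable and*
$$27^{-1/2}\le\rho^*\le1-2^{-10}\big(r|U|\big)^{-4}.$$

*(c) In all other cases, $\rho^*=1$ and the sign is non-identifiable.*

*Proof sketch.* Part (a) rests on (2). Each way of violating transparency yields a subgraph that behaves like a system of at most five variables once its other nodes are made fast. Explicit examples on these systems give (c) and the lower bound in (b). For the upper bound, $\rho\approx-1$ would force $H$ to be close to a negative constant on most of the spectrum of $X_x$. A serial filter can do this only on narrow frequency bands, whereas an acyclic $G[U]$ cannot produce a narrow-band signal. See Appendix A.4.

**Theorem 4.4 (Failure of All Adjustments).** *The following are equivalent.*

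*(i) The pair is not transparent.*

*(ii) On a non-empty open set of admissible parameters, $\tau>0$ and $\sigma_{xy\cdot Z}<0$ for every $Z\subseteq V\setminus\{x,y\}$.*

*Consequently, if some adjustment set gives the sign of $\tau$ for all admissible parameters, then so does the empty set.*

*Proof sketch.* A node can be made so fast and noisy that it still relays its input, while a snapshot of it carries no information. Only conditioning on the few remaining nodes must then be checked. See Appendix A.5.

**Theorem 4.5 (Effect Bounds).** *Let the pair be transparent.*

*(i) All admissible parameters satisfy $0<\tau/\beta<1/\rho^2$. For every positive definite covariance of $(X_x,X_y)$ with $\rho\ne0$, each value of $\tau/\beta$ in $(1,1/\rho^2)$ is attained.*

*(ii) If $G[M]$ is acyclic or $U=\{x\}$, then $\tau/\beta>1$. The compatible effects are then exactly the numbers strictly between*
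$$\frac{\sigma_{xy}}{\sigma_{xx}}\qquad\text{and}\qquad\frac{\sigma_{yy}}{\sigma_{xy}} .$$

*(iii) Otherwise, some admissible parameters have $\tau/\beta<1$. All of them satisfy $\tau/\beta\ge1/\kappa_k$, where $k$ is the depth of the tree $G[U]$. No better bound depends on $k$ alone.*

*Proof sketch.* Lemma 4.1 and (2) give $\rho^2<I_1^2/I_2\le I_1=\beta/\tau$. The lower bounds and the sharpness claims are proved in Appendix A.6.

*Remark 4.6.* Part (ii) is the errors-in-variables interval, although nothing here is measured with error. The outcome cannot follow the fast fluctuations of its cause, so those fluctuations act like measurement noise. For example, if $\rho=0.9$, the effect exceeds the forward slope by less than $24\%$, whatever the hidden rates are.

### 4.2 Specific Graph Structures

#### 4.2.1 Without Instruments

Table 1 lists consequences of Theorem 4.3. The confounded row agrees with the latent-confounder result of van Seeventer and Salehkaleybar (2026). Every other row is unconfounded.

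| Structure (only $x,y$ observed) | Reason | Sign of $\tau$ |
|---|---|---|
| $x\to y$, with any network upstream of $x$ alone | $r=1$ | identifiable |
| $x\to m\to y$, or $x\to m\rightleftarrows y$ | serial, $U=\{x\}$ | identifiable |
| $w\to v\to x$, $\ w\to x$, $\ x\to m\to y$ | $G[U]$ acyclic, not a tree | partially identifiable |
| $v\rightleftarrows x\to m\to y$ | cycle in $G[U]$ | non-identifiable |
| $x\to m\to y$, $\ x\to y$ | not serial | non-identifiable |
| $x\to y\rightleftarrows m$ | not serial | non-identifiable |
| $x\leftarrow w\to y$, $\ x\to y$ | confounded | non-identifiable |

*Table 1: Categories of some small structures.*

#### 4.2.2 With an Instrument

An *instrument* is a parentless node $z\in U\setminus(N\cup\{x\})$. Observing one removes conditions 1 and 3 of Definition 2.3, but not condition 2.

**Theorem 4.7.** *Let $z$ be an instrument. For admissible parameters with $\sigma_{zx}\ne0$, put $\beta_{\rm IV}=\sigma_{zy}/\sigma_{zx}$. If the pair $(x,y)$ is serial, then $0<\beta_{\rm IV}/\tau<1$. If it is not serial, then $\beta_{\rm IV}\tau<0$ for some admissible parameters.*

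*Proof.* Let $\lambda=-A_{zz}>0$. The $(N,z)$ block of (1) reads $(\lambda I-A_{NN})\Sigma_{Nz}=A_{Nx}\sigma_{zx}$, so $\beta_{\rm IV}=H(\lambda)$. In the serial case this equals $\tau/p(\lambda)$. A Hurwitz polynomial with $p(0)=1$ has positive coefficients, so $p(\lambda)>1$. The non-serial case is proved in Appendix A.7. $\square$

## 5 Numerical Example

The following exact example shows how upstream wiring reverses a sign. It is also used in the proofs. Let $\xi$ be unit white noise, and consider
$$\dot v=-v+2\xi,\qquad \dot x=-v-x+2\xi,\qquad \dot m=\tfrac12(9x-m),\qquad \dot y=\tfrac12(3m-y). \tag{3}$$
This is the third row of Table 1, with $w$ infinitely fast. Both edges from $x$ to $y$ are positive, and $\tau=27$. In terms of $v'=v-x$, the first two equations become a feedback loop:
$$\dot v'=x,\qquad\dot x=-v'-2x+2\xi. \tag{4}$$
Substitution in (1) verifies that the covariance of $(v',x,m,y)$ is the positive definite matrix
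$$\begin{pmatrix}1&0&2&4\\0&1&1&-1\\2&1&9&9\\4&-1&9&27\end{pmatrix}.$$
Hence $\rho=-27^{-1/2}$. Table 2 shows that no adjustment corrects the sign in either system.

| Adjusted for | nothing | upstream node | $m$ | both |
|---|---|---|---|---|
| System (3), upstream node $v$ | $-1$ | $-5/2$ | $-2$ | $-2$ |
| System (4), upstream node $v'$ | $-1$ | $-1$ | $-2$ | $-6/5$ |

*Table 2: Values of $\sigma_{xy\cdot Z}$ when the total effect is $+27$.*

## 6 Conclusion

For every causal graph with self-loops, we decided whether the correlation between a cause and an outcome identifies the sign of the total effect always, only when it is large, or never. In the first case it also bounds the size of the effect. In the other two cases no choice of covariates makes a regression sign reliable. The exact threshold in the partially identifiable case remains open. So does the classification for larger observed sets, where functions of the covariance other than regression signs can carry more information.

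## A Proofs

### A.1 Lemma 4.2

A function $f$ on $(0,\infty)$ is *completely monotone* (CM) if $(-1)^lf^{(l)}\ge0$ for all $l\ge0$. A non-negative function with a CM derivative is a *Bernstein function*. We use three facts (Schilling et al., 2012, Chapters 1 and 3):

- Sums and products of CM functions are CM.
- The reciprocal of a positive Bernstein function is CM.
- A CM function with $f(0+)=1$ equals $\mathbb E e^{-uT}$ for some random variable $T\ge0$.

**Step 1: reduction to derivatives.** Integrating over the standard simplex gives
$$\prod_{j=0}^l(\omega^2+\lambda_j^2)^{-1}=l!\int\Big(\omega^2+\sum_jt_j\lambda_j^2\Big)^{-l-1}dt .$$
It therefore suffices to treat the probability measures $\nu_{l,u}$ with density proportional to $(\omega^2+u)^{-l-1}$, for $u>0$.

Let $g$ be a real rational function that is bounded on the closed right half-plane. Poisson's formula gives
$$\Phi_g(u):=\frac{g(\sqrt u)}{\sqrt u}=\frac1\pi\int\frac{\operatorname{Re}g(i\omega)}{u+\omega^2}\,d\omega .$$
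Differentiating $l$ times, we obtain
$$\int\operatorname{Re}g\,d\nu_{l,u}=\frac{\Phi_g^{(l)}(u)}{\Phi_1^{(l)}(u)},\qquad\Phi_1(u)=u^{-1/2}. \tag{5}$$
In particular, this integral is non-negative whenever $\Phi_g$ is CM.

**Step 2: positivity and the bound $\kappa_k$.** The polynomial $p$ is a product of factors $1+as+bs^2$ with $a>0$ and $b\ge0$. Each function $1+a\sqrt u+bu$ is Bernstein. Hence $h(\sqrt u)=\mathbb Ee^{-uT}$ for some $T\geq 0$. By (5) and the Leibniz rule,
$$\int\operatorname{Re}h\,d\nu_{l,u}=\mathbb E\,\varphi_l(uT)\in(0,\kappa_k].$$

**Step 3: the Routh recursion.** Let $n=\deg p\ge1$. Since $p(s)$ and $p(-s)$ are coprime, there is a unique real polynomial $p^\sharp$ of degree less than $n$ with
$$p^\sharp(s)p(-s)+p^\sharp(-s)p(s)=2. \tag{6}$$
It satisfies $p^\sharp(0)=1$, and $\operatorname{Re}(p^\sharp/p)=|p|^{-2}$ on the imaginary axis. By Poisson's formula, $p^\sharp/p$ has positive real part on the closed right half-plane. So $p^\sharp$ has no zeros there. For $s>0$, the same formula reads
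$$\frac{s\,p^\sharp(s)}{p(s)}=\frac1\pi\int\frac{s^2}{s^2+\omega^2}\,\frac{d\omega}{|p(i\omega)|^2}. \tag{7}$$
The right-hand side is a Bernstein function of $u=s^2$. It has a finite positive limit $1/c$ at infinity, so $\deg p^\sharp=n-1$.

Set $1^\sharp=1$. For $p=1$, the left-hand side of (7) is $\sqrt u$, which is also Bernstein. We claim that for $n\ge1$,
$$p=c\,s\,p^\sharp+p^{\sharp\sharp}. \tag{8}$$
Let $q=p-csp^\sharp$. Then $\deg q<n$ and $q(0)=1$, which settles the case $n=1$. By (6),
$$q(s)p^\sharp(-s)+q(-s)p^\sharp(s)=2.$$
For $n\ge2$, the coefficient of $s^{2n-2}$ in this identity forces $\deg q<n-1$. Uniqueness then gives $q=p^{\sharp\sharp}$.

**Step 4: comparison of the two integrals.** The function $g=(p^\sharp-1)/p$ has real part $|h|^2-\operatorname{Re}h$ on the imaginary axis. By (5), it remains to show that
$$\Psi_p(s)=\frac{p^\sharp(s)-1}{s\,p(s)}$$
is a CM function of $u=s^2$. We use induction on the degree. In degrees $0$ and $1$ we have $\Psi_p=0$.

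In higher degree, write $p_1=p^\sharp$, $p_2=p_1^\sharp$ and $p_3=p_2^\sharp$. By (8), $p=csp_1+p_2$ and $p_1=c'sp_2+p_3$, with $c,c'>0$. Therefore
$$\Psi_p=\frac{p_2}{p}\,\big(c'+\Psi_{p_2}\big),\qquad \frac p{p_2}=1+cc's^2+c\,\frac{s\,p_3}{p_2}.$$
By Step 3 applied to $p_2$, the last expression is a positive Bernstein function of $u$. Hence $p_2/p$ is CM, and so is $\Psi_p$. $\square$

### A.2 Eliminating Fast Nodes

Let $\{x,y\}\subseteq S\subseteq V$ and $F=V\setminus S$. Let $B$ be a matrix with $\operatorname{supp}(B)\subseteq E$, such that $B_{FF}$ has diagonal $-1$ and acyclic support. Let $Q$ be diagonal and non-negative. Define
$$L=-B_{SF}B_{FF}^{-1},\qquad\hat A=B_{SS}+LB_{FS},\qquad\hat D=Q_{SS}+LQ_{FF}L^T .$$
For $i\neq j$, the entry $\hat A_{ij}$ is the total weight of the paths from $j$ to $i$ whose interior nodes lie in $F$. The entry $L_{if}$ is the same sum for paths from $f$ to $i$. The diagonal of $\hat A$ can be chosen freely through that of $B_{SS}$.

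We call $(\hat A,\hat D)$ a *reduction* if two conditions hold:

- $\hat A$ and its principal submatrix on $S\setminus\{x\}$ are Hurwitz;
- the solution $\hat\Sigma$ of its Lyapunov equation is positive definite.

Hats denote quantities computed from the reduction.

**Lemma A.1.** *For every reduction, there is a sequence of admissible parameters along which*
$$\tau\to\hat\tau,\qquad\Sigma_{SS}\to\hat\Sigma,\qquad\sigma_{xy\cdot Z}\to\hat\sigma_{xy\cdot(Z\cap S)}\quad\text{for all }Z\subseteq V\setminus\{x,y\}.$$
*Suppose that $(B,Q)$ ranges over a continuous family of reductions indexed by a compact interval, with $S$ and $\operatorname{supp}(B)$ fixed. Then the approximations can be chosen continuous in the index and uniformly convergent.*

*Proof.* Adding a small multiple of the identity to $Q$ changes $\hat\Sigma$ arbitrarily little, so assume that $Q$ is positive definite. Set
$$A_\varepsilon=\begin{pmatrix}B_{SS}&B_{SF}\\ \varepsilon^{-1}B_{FS}&\varepsilon^{-1}B_{FF}\end{pmatrix},\qquad D_\varepsilon=\begin{pmatrix}Q_{SS}&0\\0&\varepsilon^{-2}Q_{FF}\end{pmatrix}.$$
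With $\Pi=\varepsilon\Sigma_{FF}$, equation (1) becomes
$$\begin{aligned}
B_{FF}\Pi+\Pi B_{FF}^T+\varepsilon\,(B_{FS}\Sigma_{SF}+\Sigma_{FS}B_{FS}^T)&=-Q_{FF},\\
B_{FS}\Sigma_{SS}+B_{FF}\Sigma_{FS}+\Pi B_{SF}^T+\varepsilon\,\Sigma_{FS}B_{SS}^T&=0,\\
B_{SS}\Sigma_{SS}+\Sigma_{SS}B_{SS}^T+B_{SF}\Sigma_{FS}+\Sigma_{SF}B_{SF}^T&=-Q_{SS}.
\end{aligned}$$
At $\varepsilon=0$, the first equation has a unique solution $\Pi_0$, which is positive definite. The second then determines $\Sigma_{FS}$ from $\Sigma_{SS}$. Substitute this into the third, and use
$$B_{FF}^{-1}\Pi_0+\Pi_0B_{FF}^{-T}=-B_{FF}^{-1}Q_{FF}B_{FF}^{-T}.$$
The result is $\hat A\Sigma_{SS}+\Sigma_{SS}\hat A^T=-\hat D$. The linear system is therefore non-singular at $\varepsilon=0$, and its solution is continuous there.

It follows that, after the coordinates in $F$ are multiplied by $\sqrt\varepsilon$, the matrix $\Sigma$ tends to the block-diagonal matrix $\operatorname{diag}(\hat\Sigma,\Pi_0)$. This limit is positive definite, so $A_\varepsilon$ is Hurwitz for small $\varepsilon$. Rescaling the conditioning variables does not change $\sigma_{xy\cdot Z}$. This gives the claimed limits of the conditional covariances.

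The same argument with $x$ deleted shows that the submatrix of $A_\varepsilon$ on $V\setminus\{x\}$ is Hurwitz. That submatrix is block triangular with $(A_\varepsilon)_{NN}$ as a diagonal block, so this block is Hurwitz too.

The effect $\tau$ is the $y$-coordinate of the vector $\theta$ determined by $\theta_x=1$ and $(A_\varepsilon\theta)_i=0$ for $i\ne x$. Eliminating $\theta_F$ gives $\tau=\hat\tau$.

Finally, give every edge of $E\setminus\operatorname{supp}(B)$ a sufficiently small constant non-zero weight. The parameters become admissible, and all quantities change arbitrarily little. Each step is jointly continuous in $(B,Q)$ and in its small parameter, which gives the statement for compact families. $\square$

### A.3 Witness Systems

Fix a shortest path $\pi$ from $x$ to $y$. In each construction, $B$ is supported on $\pi$, the additional paths named, and the self-loops. Noise that is not mentioned is zero. Each reduced system below is controllable from its noise, so $\hat\Sigma$ is positive definite.

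#### A.3.1 Any Graph

Take $S=\{x,y\}$ and
$$\hat A=\begin{pmatrix}-1&0\\\mu&-\mu\end{pmatrix},\qquad\hat D=\operatorname{diag}(1,t),\qquad\mu>0,\ t\ge0 .$$
Then
$$\hat\tau=1,\qquad\hat\beta=\frac\mu{1+\mu},\qquad\hat\rho^2=\frac{\hat\beta^2}{\hat\beta+t/\mu}. \tag{9}$$

#### A.3.2 Confounded Pairs

Take $S=\{x,y\}$. We first locate a source of confounding $w$.

Suppose that a node of $\pi$ other than $x$ lies in $U$. Add a shortest path from the set $\pi\setminus\{x\}$ to $x$, and let $w$ be its first node. The interior of this path avoids $\pi$.

Otherwise, take a path to $y$ that avoids $x$ and starts in $U\cap N$. Let $w$ be its last node in $U$. Add its segment from $w$ to the first subsequent node of $\pi$. Add also a path from $w$ to $x$. The latter lies in $U$, so the two added paths share only $w$.

In both cases every cycle of the chosen subgraph passes through $x$. Thus $B_{FF}$ has acyclic support.

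If $w\ne y$, then $L_{xw}$, $L_{yw}$ and $\hat A_{yx}$ can be given arbitrary non-zero values. With noise at $w$ only and $\alpha>0$, we obtain
$$\hat A=\begin{pmatrix}-1&0\\\alpha&-1\end{pmatrix},\quad\hat D=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\quad\hat\Sigma=\frac14\begin{pmatrix}2&\alpha-2\\\alpha-2&2-2\alpha+\alpha^2\end{pmatrix}.$$
If $w=y$, we obtain instead
$$\hat A=\begin{pmatrix}-1&-1\\\alpha&-\alpha\end{pmatrix},\qquad\hat D=\operatorname{diag}(0,1),\qquad\hat\rho=-(1+2\alpha)^{-1/2}.$$
In both systems $\hat\tau>0$, and $\hat\rho\to-1$ as $\alpha\to0$. If we keep $B$ and place the noise at $x$ only, the $(y,y)$ entry of (1) gives $\hat\rho>0$.

#### A.3.3 Non-Serial Pairs

Some node of $M$ lies off $\pi$. There is a walk from $x$ through that node to $y$ which stays in $N$ after leaving $x$. Cut it at the nearest visits to $\pi$ before and after that node, and erase loops from the part in between.

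This yields a detour from a node $a$ of $\pi$ to a node of $\pi\setminus\{x\}$, possibly $a$ itself. Its interior is a non-empty path off $\pi$. Add the detour, choose an interior node $m$, and take $S=\{x,m,y\}$. Every cycle of the chosen subgraph contains $m$.

If $a\ne y$, the free off-diagonal entries are $\hat A_{yx}$, $\hat A_{mx}$ and $\hat A_{ym}$. If $a=y$, they are $\hat A_{yx}$, $\hat A_{my}$ and $\hat A_{ym}$. For $0<\delta<1$, let $\dot x=-x+\xi$ and
$$\begin{aligned}
a\ne y:&\qquad\dot m=\delta(x-m),&&\delta\dot y=x-2m-y,\\
a=y:&\qquad\dot m=\delta(m+y),&&\delta\dot y=x-2(1+\delta^2)m-(1+2\delta^2)y .
\end{aligned}$$
In both systems the $(m,y)$ block has eigenvalues $-\delta$ and $-1/\delta$, and
$$\hat H(s)=\frac{s-\delta}{(s+\delta)(1+\delta s)}. \tag{10}$$
Thus $\hat\tau=-1$. Here $\hat\nu$ is the standard Cauchy law, so $\hat\beta=\hat H(1)$. Since $|\hat H|\le1$ on the imaginary axis, $\hat\rho\ge\hat H(1)\to1$ as $\delta\to0$.

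The transfer function $K$ from $x$ to $m$ is $\delta/(s+\delta)$ in the first system and $\delta/((s+\delta)(1+\delta s))$ in the second. In both, $0<K(1)\le\delta$, and $|K(i\omega)|^2\ge1/4$ for $|\omega|\le\delta$. The correlation of $x$ and $m$ is therefore $O(\sqrt\delta)$. Hence $\hat\sigma_{xy\cdot m}>0$ for small $\delta$.

After replacing $y$ by $-y$, we have $\hat\tau=1$, $\hat\rho\to-1$ and $\hat\sigma_{xy\cdot m}<0$.

#### A.3.4 Unconfounded Pairs with $r\ge2$ and $G[U]$ Not a Tree

Let $m$ be an interior node of $\pi$. Note that $\pi$ meets $U$ only in $x$. Choose a spanning tree of $G[U]$ directed towards $x$, and an edge $a\to b$ of $G[U]$ outside it. Add this edge and the tree paths from $a$ and $b$ to $x$. There are three cases.

1. **$a=x$.** We have a cycle through $x$ and $b$. Take $v'=b$ and $S=\{v',x,m,y\}$. This realises system (4), together with the equations for $m$ and $y$ in (3). We replace the zero self-loop of $v'$ by a small negative one, so that the submatrix without $x$ is Hurwitz. The strict inequalities in Table 2 persist.
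2. **$a\ne x$, and $a$ lies on the tree path from $b$.** We have a cycle through $a$ and $b$ that avoids $x$. Take $v=b$.
3. **$a$ is not on the tree path from $b$.** Two distinct, internally disjoint paths lead from $a$ to a common node, and from there a single path leads to $x$. At least one of the two has an interior node. Take $v$ to be such a node.

In cases 2 and 3, let $S=\{v,x,m,y\}$. Within $U$, give the chosen edge leaving $v$ the weight $-1$, and give all other chosen edges the weight $1$. Then $L_{va}=L_{xa}=1$ and $\hat A_{xv}=-1$. With $Q_{aa}=4$, this realises system (3).

In all three cases $\hat\tau>0$, and $\hat\sigma_{xy\cdot Z}<0$ for all $Z\subseteq S\setminus\{x,y\}$. If $G[U]$ is acyclic, then case 3 applies and $\hat\rho=-27^{-1/2}$.

#### A.3.5 Unconfounded Pairs with $r\ge2$ and a Cycle in $G[U]$

Add the cycle and a shortest path from it to $x$. Let $a$ be the first node of that path, so that $a=x$ if $x$ lies on the cycle. Let $v$ be another node of the cycle, and let $m$ be an interior node of $\pi$. Take $S=\{a,v,x,m,y\}$.

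Give $(a,v)$ the drift $\left(\begin{smallmatrix}-\eta&-1\\1&-\eta\end{smallmatrix}\right)$ and the noise $2\eta I$, with $\eta>0$. If $a\ne x$, let $\dot x=a-x$. Let $\dot m=x-\mu m$ and $\dot y=m-\mu y$, with $\mu>0$. Then $\hat H=(s+\mu)^{-2}$ and $\hat\tau>0$.

The autocovariance of $a$ is $e^{-\eta|t|}\cos t$. Hence $\hat\nu$ converges weakly to the uniform law on $\{-1,1\}$ as $\eta\to0$, and
$$\hat\rho\to\frac{\operatorname{Re}\hat H(i)}{|\hat H(i)|}=\frac{\mu^2-1}{\mu^2+1}.$$
This limit tends to $-1$ as $\mu\to0$.

### A.4 Theorem 4.3

**The threshold exists.** Fix a target correlation in $(0,1)$. In (9), take $\mu$ large and let $t$ range over a long interval starting at $0$. Lemma A.1 and the intermediate value theorem show that the target lies in $\mathcal R^+$. So $(0,1)\subseteq\mathcal R^+$.

If the pair is confounded, take $\alpha$ small in A.3.2 and interpolate linearly between the two choices of $Q$. The same argument gives $(-1,0)\subseteq\mathcal R^+$, so $\rho^*=1$.

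If the pair is unconfounded, apply Lemma 4.1(i). Increasing $D_{yy}$ shrinks a non-zero $\rho$ continuously towards $0$. Decreasing $D_{yy}$ slightly increases $|\rho|$. Neither change affects $\tau$. Hence $\mathcal R^+\cap(-1,0)=(-\rho^*,0)$ for some $\rho^*\in[0,1]$.

**Parts (a) and (c), and the lower bound in (b).** Part (a) follows from (2). An unconfounded pair in case (c) is either not serial, or has $r\ge2$ and a cycle in $G[U]$. Then A.3.3 or A.3.5, together with Lemma A.1, gives $\rho^*=1$. In case (b), A.3.4 gives $\rho^*\ge27^{-1/2}$.

**The upper bound in (b).** Take admissible parameters with $\tau>0$ and $\rho<0$. Put
$$n=|U|,\qquad\eta=\frac1{nr}\le\frac12,\qquad\delta=\frac{\eta^2}8.$$

*The input has a broad spectrum.* Since $G[U]$ is acyclic, $A_{UU}$ has real eigenvalues $-\lambda_1,\dots,-\lambda_n<0$. The spectral density of $X_x$ is a positive combination of functions $|f(i\omega)|^2$, where $f=q/\prod_j(s+\lambda_j)$ and $\deg q<n$.

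In $L^2(d\omega/2\pi)$, this space of functions has the Takenaka–Malmquist orthonormal basis (Heuberger et al., 2005)
$$\frac{\sqrt{2\lambda_j}}{s+\lambda_j}\prod_{i<j}\frac{s-\lambda_i}{s+\lambda_i},\qquad j=1,\dots,n .$$
By the Cauchy–Schwarz inequality,
$$|f(i\omega)|^2\le\|f\|^2\sum_j\frac{2\lambda_j}{\lambda_j^2+\omega^2}\le\frac{n\|f\|^2}{|\omega|}.$$
So $\nu$ has density at most $n/(2\pi|\omega|)$, and
$$\nu\{\omega:u_1\le\omega^2\le u_2\}\le\frac n{2\pi}\log\frac{u_2}{u_1}. \tag{11}$$

*The filter is close to a negative constant only on narrow bands.* Define $P$ by
$$\frac1P=\frac{H}{(\int|H|^2d\nu)^{1/2}}.$$
By Lemma 4.1(ii), $P$ is a Hurwitz polynomial of degree $r\ge2$ with $P(0)>0$. Write $\operatorname{Re}P(i\omega)=R(\omega^2)$. Then $R(0)>0$ and $1\le\deg R\le r/2$. By the Hermite–Biehler theorem (Gantmacher, 1959, Chapter XV), all zeros of $R$ are real and positive.

Consider the compact set $C=\{u\ge0:|R(u)+1|\le\delta\}$. Let $J\subset(0,\infty)$ be a maximal interval on which $R<0$. Its left endpoint is a positive zero of $R$, so there are at most $r/2$ such intervals. On $J$,
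$$(\log|R|)''(u)=-\sum_{R(z)=0}(u-z)^{-2}\le-u^{-2}.$$
Hence $\log|R(u)|-\log u$ is concave on $J$.

Suppose that $u_1<u_2<u_3$ lie in $C\cap J$, with consecutive ratios at least $e^{2\eta}$. For a function $g$, let $\Delta g$ be the height of $g(u_2)$ above the chord of $g$ over $[u_1,u_3]$. This interval contains $[(1-\eta)u_2,(1+\eta)u_2]$. Concavity gives
$$\Delta\log|R|\ \ge\ \Delta\log\ \ge\ -\tfrac12\log(1-\eta^2)\ \ge\ \tfrac12\eta^2 .$$
On the other hand, all three points lie in $C$, so
$$\Delta\log|R|\le\log\frac{1+\delta}{1-\delta}\le3\delta=\tfrac38\eta^2.$$
This is a contradiction. Therefore $C\cap J$ is covered by two intervals of the form $[u,e^{2\eta}u]$. By (11),
$$\nu\{\omega:\omega^2\in C\}\le\frac r2\cdot2\cdot\frac n{2\pi}\cdot2\eta=\frac1\pi<\frac12 .$$

*Conclusion.* If $\omega^2\notin C$, then $|P(i\omega)+1|>\delta$. This implies $|1/P+1|\ge\delta/2$, since otherwise $|P|<2$ and $|P+1|=|P|\,|1/P+1|<\delta$. Therefore
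$$2+2\int\operatorname{Re}\frac1P\,d\nu=\int\Big|\frac1P+1\Big|^2d\nu\ge\frac{\delta^2}8 .$$
Since $\rho<0$ and $\gamma>0$, Lemma 4.1(i) gives $\rho\ge\int\operatorname{Re}(1/P)\,d\nu$. Hence
$$1+\rho\ge\frac{\delta^2}{16}=2^{-10}(nr)^{-4}.\qquad\square$$

### A.5 Theorem 4.4

If the pair is transparent, then (2) rules out (ii), by taking $Z=\emptyset$.

Otherwise, one of A.3.2, A.3.3 and A.3.4 applies. Each gives a reduction with $\hat\tau>0$ and $\hat\sigma_{xy\cdot Z}<0$ for all $Z\subseteq S\setminus\{x,y\}$. By Lemma A.1, some admissible parameters have $\tau>0$ and $\sigma_{xy\cdot Z}<0$ for all $Z\subseteq V\setminus\{x,y\}$. These are finitely many strict inequalities between continuous functions, so they hold on an open set. $\square$

### A.6 Theorem 4.5

**Part (i).** By Lemma 4.1 and (2),
$$\rho^2=\frac{\tau^2I_1^2}{\tau^2I_2+\gamma}<\frac{I_1^2}{I_2}\le I_1=\frac\beta\tau .$$

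For attainment, let $\rho_0$ be the given correlation. By symmetry we may assume $\rho_0>0$. Fix $\theta\in(1,1/\rho_0^2)$, and take $t=0$ in (9). Let $\mu$ range over a small compact interval around the solution of $(1+\mu)/\mu=\theta$. On this interval, $\hat\tau/\hat\beta$ crosses $\theta$ while $\hat\rho>\rho_0$.

By Lemma A.1 and the intermediate value theorem, some admissible parameters have $\tau/\beta=\theta$ and $\rho>\rho_0$. Increasing $D_{yy}$ lowers $\rho$ to $\rho_0$ without changing $\tau/\beta$. Rescaling the two coordinates then matches the given variances.

**Part (ii).** If $G[M]$ is acyclic, then $p$ has only real zeros. So $|h(i\omega)|<1$ for $\omega\ne0$, and $I_1<1$. If $U=\{x\}$, then $\nu$ is the Cauchy law with scale $\lambda=-A_{xx}$, and $I_1=1/p(\lambda)<1$. The description of the compatible effects now follows from (i).

**Part (iii).** Here $G[M]$ has a cycle. Thus $r\ge2$ and $G[U]$ is a tree, so Lemma 4.2 gives $I_1\le\kappa_k$.

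To see that $I_1>1$ can occur, note that $x$ has a parent $w$. Moreover, $M$ contains a backward edge $m_j\to m_i$ with $i<j$. Use $\pi$, this edge and $w\to x$, with $S=\{w,x,m_i,m_j,y\}$. Let $\dot w=-w+\xi$ and $\dot x=w-x$, so that $\hat\nu=\nu_{1,1}$. For small $\eta>0$, the remaining weights can be chosen so that
$$\hat h(s)=\frac1{(1+\eta s+s^2/3)(1+\eta s)},$$
where the second factor is omitted if $m_j=y$. By (5),
$$\hat I_1=\hat h(1)-\hat h'(1)\longrightarrow\frac98\qquad(\eta\to0).$$
Lemma A.1 now gives admissible parameters with $\tau/\beta<1$.

For optimality of $\kappa_k$, choose $l\le k$ and $z$ with $\varphi_l(z)=\kappa_k$. Since $k\geq1$, we have $\kappa_k>1$ and hence $z>0$. Let $G[U]$ be a path with $k$ edges and all self-loops equal to $-1$. Let the noise in $U$ concentrate on the node at distance $l$ from $x$. Then $\nu\to\nu_{l,1}$.

Let $G[M]$ be a path of $2j$ nodes, grouped into $j$ consecutive pairs, with a backward edge inside each pair. For small $\eta>0$, this graph realises
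$$h(s)=(1+\eta s+zs^2/j)^{-j}.$$
As $\eta\to0$ and then $j\to\infty$, the function $h(\sqrt u)$ tends to $e^{-zu}$ uniformly on a complex neighbourhood of $u=1$. By (5), $I_1\to\varphi_l(z)=\kappa_k$. $\square$

### A.7 Theorem 4.7

It remains to treat non-serial pairs. A path from $z$ to $x$ avoids $N$, since otherwise $z\in N$. It therefore meets the subgraph of A.3.3 only in $x$. Add this path to that subgraph, and add $z$ to $S$. Replace the equation of $x$ by $\dot z=-z+\xi$ and $\dot x=z-x$.

Then $\hat\sigma_{zx}>0$. By (10), $\hat\beta_{\rm IV}=\hat H(1)>0$ while $\hat\tau=-1$. Lemma A.1 transfers both signs to admissible parameters. $\square$
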